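# Reverse Endpoint Control for AECSF: A Short Proof without Covering Arguments

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adaptive Ensemble Conditional Score Filter (AECSF) estimates diffusion scores from weighted proposals, while its reverse particles decide which proposals are resampled. The weights therefore have no a priori bound, and the score is evaluated at points that depend on the estimate. Zhang et al. (2026) bound the final sampling error by the score errors and show that these errors vanish as the number of proposals grows. We give a shorter, self-contained proof of their theorem and of its endpoint-consistency results. Two linear inequalities control the proposal error together with the Euclidean norm of the weights. One Fourier formula then controls the score at dependent points. The same argument covers bounded and unbounded state spaces, with raw or clipped scores.

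## 1 Introduction

A diffusion filter turns noise into an analysis ensemble by following an estimated score. In AECSF (Zhang et al., 2026), all reverse particles compute this score from the same $M$ weighted proposals. The main theorem of that paper, Theorem C.4, compares the sampler with a reference that integrates the proposal dynamics exactly. It bounds the final Wasserstein error by the initial error, the score errors and the bias of the reference. It also asserts that the score errors vanish for proposals of bounded support. Corollary C.4a and Proposition C.4b establish endpoint consistency on all of $\mathbb R^d$.

The bound itself is a discrete Grönwall inequality. Its original proof takes three lines, and we keep it. The work lies in the convergence statements, which rest on Propositions C.1, C.1a, C.2 and C.2a of that paper. These use a martingale variance expansion, two localization arguments with three truncation levels each, and two covering arguments.

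We replace that chain and assume none of its results. The proof has three parts.

- We control the proposal error and the expected Euclidean norm of the unnormalized weights by a closed pair of linear inequalities. The weights are never normalized.
- We write the smoothed proposal density and its gradient as Fourier integrals. The evaluation point enters only through a phase, so the error estimate holds at all points at once.
- We obtain tightness and endpoint consistency, for raw and clipped scores, by a single induction.

## 2 Related Work

The algorithm and the convergence statements are due to Zhang et al. (2026), whose proof is the only earlier one we know. We retain their unbiased unnormalized measure, their lower bound on selection probabilities inside a ball, their use of reference tightness and their initialization calculation. The weight correction is that of the auxiliary particle filter (Pitt and Shephard, 1999).

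Tracking the size of the weights along with the error is standard in sequential Monte Carlo. Douc and Moulines (2008) include a vanishing largest weight in their definition of consistency. Whiteley et al. (2016) bound the error through sums of squared weights, in a setting where the weights are bounded. Our distance between random measures is the $L^1$ version of the one used by Rebeschini and van Handel (2015). We estimate it by classical symmetrization (Ledoux and Talagrand, 1991, Lemma 6.3), which gives the $L^1$ inequality of Marcinkiewicz and Zygmund (1937). The step specific to AECSF is inequality (7), which closes the recursion although the weights are unbounded.

Parzen (1962) used Fourier inversion to prove uniform consistency of kernel density estimates. Coufal (2014) applied Fourier analysis to kernel estimates and their derivatives in particle filters. We use Parzen's device to remove the dependence between the proposals and the evaluation point.

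## 3 The Proposal System and the Conditional Score

We condition on the forecast ensemble, the observation and the initial proposals. The dimension $d$ and the number of stages $K$ are fixed. Limits are taken as $M\to\infty$, with any number $J=J_M$ of reverse particles. Tightness refers to sequences indexed by $M$, and $\|\cdot\|$ is the Euclidean norm.

Stage $k$ has a likelihood increment $G_k$, a remaining likelihood $\ell_k$, and a Gaussian kernel
$$
\phi_k(x,z)=\exp\left(-\|x-a_kz\|^2/2\sigma_k^2\right),\qquad a_k,\sigma_k>0 .
$$
None of these depends on $M$. The stage also has a deterministic Markov kernel $Q_k$, which may depend on $M$. A deterministic schedule says which stages resample.

**Updating the proposals.** The proposals form a measure $\widehat\Gamma_k=\sum_{m=1}^M u_{k,m}\delta_{z_{k,m}}$, where $\widehat\Gamma_0$ is a deterministic probability measure. Let $\mathcal F_{k-1}$ be the history before stage $k$, including the reverse particles $X_{k-1}^j$. Put $z_m=z_{k-1,m}$ and $v_m=u_{k-1,m}G_k(z_m)$.

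A stage without resampling sets $A_n=n$ and $u_{k,n}=v_n$. A resampling stage draws ancestors $A_1,\dots,A_M$ by stratified sampling from $\pi$ and corrects their weights:
$$
\pi_m=\frac1J\sum_{j=1}^J\frac{v_m\phi_k(X_{k-1}^j,z_m)}{\sum_l v_l\phi_k(X_{k-1}^j,z_l)},
\qquad u_{k,n}=\frac{v_{A_n}}{M\pi_{A_n}} . \tag{1}
$$
Given $\mathcal F_{k-1}$, the ancestors are independent and proposal $m$ has $M\pi_m$ descendants on average. In both cases we then draw $z_{k,n}\sim Q_k(z_{A_n},\cdot)$ with fresh independent noise. Dividing $u_k$ by its sum gives the AECSF weights.

The reference measures are
$$
\Gamma_0=\widehat\Gamma_0,\qquad \Gamma_k(f)=\Gamma_{k-1}(G_kQ_kf). \tag{2}
$$

**From proposals to scores.** Define $p_k(x)=\Gamma_k(\phi_k(x,\cdot)\ell_k)$. Differentiation gives Tweedie's identity,
$$
\frac{\nabla p_k(x)}{p_k(x)}=\frac{a_kD_k(x)-x}{\sigma_k^2},
\qquad D_k(x)=\frac{\Gamma_k(z\,\phi_k(x,\cdot)\ell_k)}{p_k(x)} . \tag{3}
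$$
Define $\widehat p_k$ and $\widehat D_k$ in the same way from $\widehat\Gamma_k$. The two scores are
$$
\widehat S_k=P_k(\nabla\widehat p_k/\widehat p_k),\qquad S_k=P_k(\nabla p_k/p_k),
$$
where $P_k$ is a fixed 1-Lipschitz map. The identity gives raw scores, and componentwise clipping gives a bounded $P_k$.

**Reverse sampling.** For fixed Euler coefficients $\gamma_k\in\mathbb R$ and $\alpha_k\ge0$, the actual and reference particles follow
$$
\begin{aligned}
X_k^j&=\gamma_kX_{k-1}^j+\alpha_k\widehat S_k(X_{k-1}^j)+\sqrt{\alpha_k}\,\xi_k^j,\\
Y_k^j&=\gamma_kY_{k-1}^j+\alpha_kS_k(Y_{k-1}^j)+\sqrt{\alpha_k}\,\xi_k^j .
\end{aligned} \tag{4}
$$
We draw one uniform index $I$ independently of everything else and write $X_k,Y_k,\xi_k$ for $X_k^I,Y_k^I,\xi_k^I$.

## 4 Endpoint Control and Approximation Error

### 4.1 Stating the assumptions

Throughout, $G_k$ is positive and bounded, and $\ell_k$ is positive, bounded and continuous. Multiplying either by a constant changes neither the selection probabilities nor the scores. We therefore assume $G_k,\ell_k\le1$, so that $\Gamma_k(1)\le1$. The convergence results use one of two hypotheses, with constants independent of $M$.

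**(H1) Bounded support.** All $\widehat\Gamma_k$ and $\Gamma_k$ are supported in $\{\|z\|\le B\}$, and $\inf_M\Gamma_k(1)>0$. Moreover, $M\,\mathbb E\|u_k\|^2\le C$ whenever stage $k$ resamples or moves randomly.

**(H2) Unbounded support.** Each $G_k$ is continuous, and $\max_m u_{0,m}\to0$. For some $r>0$,
$$
\Gamma_0(\|z\|^r)\le C,\qquad Q_k(\|\cdot\|^r)(z)\le C(1+\|z\|^r).
$$

Hypothesis (H2) is the setting of Propositions C.1a and C.2a in Zhang et al. (2026). Hypothesis (H1) follows from the convergence assumptions of their Proposition C.2. Indeed, at a stage that resamples or moves randomly, their factor $\Lambda_k^{\rm loc}$ satisfies
$$
M\,\mathbb E[\|u_k\|^2\mid\mathcal F_{k-1}]=\Big(\sum_m v_m\Big)^2\Lambda_k^{\rm loc}\le\widehat\Gamma_{k-1}(1)^2\Lambda_k^{\rm loc},
$$
and they assume that the right side has bounded expectation. Under (H1), only the values of $\ell_k$ on the ball matter, so positivity and continuity are needed only there.

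### 4.2 Bounding the error of the analysis ensemble

Set
$$
e_k=\|X_k-Y_k\|_{L^2},\qquad q_k=\|\widehat S_k(X_{k-1})-S_k(X_{k-1})\|_{L^2}.
$$
Suppose that $\Psi_k(x)=\gamma_kx+\alpha_kS_k(x)$ is $\beta_k$-Lipschitz, and put $w_k=\alpha_k\prod_{l>k}\beta_l$. For every target $q_\star$ with a finite second moment,
$$
W_2(\mathcal L(X_K),q_\star)\le\Big(\prod_{k=1}^K\beta_k\Big)e_0+\sum_{k=1}^Kw_kq_k+W_2(\mathcal L(Y_K),q_\star). \tag{5}
$$

Theorem A.5 proves this bound and shows that $q_k\to0$ under (H1) when the reverse particles are tight. It also proves endpoint consistency under either hypothesis, with no Lipschitz assumption. Proposition A.4 bounds $e_0$ for the standardized initialization used by AECSF.

## 5 Discussion and conclusion

Two choices shorten the proof. First, the sampling error is controlled by $\mathbb E\|u_k\|$ rather than by a variance. Descendants that may carry large weights then cost only their total mass, whose expectation is known exactly. Second, the density and its gradient are linear in the proposal measure and have Fourier representations. We estimate them before taking their ratio.

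| Task | Zhang et al. (2026) | This proof |
|---|---|---|
| Proposal error | Martingale expansion, two localizations, normalization (C.1, C.1a) | Inequalities (6) and (7) |
| Dependent evaluation points | Two nets, a covariance bound, four Gaussian envelopes (C.2, C.2a) | Formula (9) |
| Endpoint consistency | Separate arguments for clipped and raw scores (C.4a, C.4b) | One induction |

We do not reproduce the intermediate mean-square estimates of their Propositions C.1 and C.2, because the theorem no longer needs them. As in the original, the dimension and grid are fixed, and the last term of (5) need not vanish.

## References

- D. Coufal. Kernel density estimates in particle filter. arXiv:1402.3466, 2014.
- R. Douc and E. Moulines. Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *Annals of Statistics* 36, 2008.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
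- J. Marcinkiewicz and A. Zygmund. Sur les fonctions indépendantes. *Fundamenta Mathematicae* 29, 1937.
- E. Parzen. On estimation of a probability density function and mode. *Annals of Mathematical Statistics* 33, 1962.
- M. K. Pitt and N. Shephard. Filtering via simulation: auxiliary particle filters. *Journal of the American Statistical Association* 94, 1999.
- P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability* 25, 2015.
- N. Whiteley, A. Lee and K. Heine. On the role of interaction in sequential Monte Carlo algorithms. *Bernoulli* 22, 2016.
- Y. Zhang, S. Ni, X. Zhang, X. Guan and L. Ju. AECSF: Adaptive Ensemble Conditional Score Filtering for High-Dimensional Nonlinear Data Assimilation. arXiv:2609.32411, 2026.

## Appendix A: From proposal weights to reverse endpoints

The proof treats the proposals, then the scores, then the reverse particles.

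### A.1 Controlling the proposals through the norm of their weights

**Proposition A.1 (reference mass).** Under (H1) or (H2), $t_k(R):=\sup_M\Gamma_k(\|z\|>R)$ tends to zero as $R\to\infty$. Moreover, $p_k$ is bounded away from zero on every ball, uniformly in $M$.

*Proof.* The first claim is immediate under (H1). Under (H2), it follows from Markov's inequality and
$$
\Gamma_k(1+\|z\|^r)\le(1+C)\,\Gamma_{k-1}(1+\|z\|^r).
$$
Hence, if $\inf_M\Gamma_k(1)>0$, some fixed ball has $\Gamma_k$-mass bounded away from zero. Under (H2), $G_{k+1}$ has a positive minimum on that ball, so $\Gamma_{k+1}(1)=\Gamma_k(G_{k+1})$ is also bounded below. Induction from $\Gamma_0(1)=1$ gives the mass bound that (H1) assumes. Finally, $\phi_k(x,z)\ell_k(z)$ has a positive minimum on any product of closed balls. ∎

Define
$$
\Delta_k=\sup_{|f|\le1}\mathbb E|\widehat\Gamma_k(f)-\Gamma_k(f)|,\qquad \lambda_k=\mathbb E\|u_k\|,
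$$
where the supremum is over deterministic complex Borel functions.

**Proposition A.2 (proposal error).** For $R>0$ and $c=\exp(-(1+a_k)^2R^2/2\sigma_k^2)$,
$$
\Delta_k\le\Delta_{k-1}+2\lambda_k, \tag{6}
$$
$$
\lambda_k\le\lambda_{k-1}+\Delta_{k-1}+\frac1{c\sqrt M}+t_{k-1}(R)+\Pr(\|X_{k-1}\|>R). \tag{7}
$$
Consequently, $\Delta_k\to0$ under (H1). The same holds under (H2) if $X_0,\dots,X_{k-1}$ are tight.

*Proof.* For bounded $\mathcal F_{k-1}$-measurable numbers $y_m$, counting the expected descendants gives
$$
\mathbb E\Big[\sum_n u_{k,n}y_{A_n}\Bigm|\mathcal F_{k-1}\Big]=\sum_m v_my_m . \tag{8}
$$
Taking $y_m=Q_kf(z_m)$ shows that $\widehat\Gamma_k(f)$ has conditional mean $\widehat\Gamma_{k-1}(G_kQ_kf)$. By induction, $\mathbb E\widehat\Gamma_k(f)=\Gamma_k(f)$.

*The error.* Let $U_n$ be independent integrable variables, $U_n'$ independent copies, and $\epsilon_n$ independent random signs. Jensen's inequality, symmetry, and Cauchy–Schwarz in the signs give
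$$
\mathbb E\Big|\sum_n(U_n-\mathbb EU_n)\Big|
\le\mathbb E\Big|\sum_n\epsilon_n(U_n-U_n')\Big|
\le2\,\mathbb E\Big(\sum_n|U_n|^2\Big)^{1/2}.
$$
Apply this conditionally on $\mathcal F_{k-1}$, with $U_n=u_{k,n}f(z_{k,n})$ and $|f|\le1$. It yields
$$
\mathbb E|\widehat\Gamma_k(f)-\widehat\Gamma_{k-1}(G_kQ_kf)|\le2\lambda_k .
$$
Since $|G_kQ_kf|\le1$, (2) gives (6).

*The weights.* Without resampling, $\|u_k\|\le\|u_{k-1}\|$. With resampling, let $\rho$ be the fraction of particles with $\|X_{k-1}^j\|\le R$, and put
$$
\chi_m=\rho\,\mathbf 1\{\|z_m\|\le R\},\qquad V=\sum_m v_m .
$$
We have $\phi_k\le1$ everywhere, and $\phi_k\ge c$ when both arguments have norm at most $R$. Thus (1) gives $\pi_m\ge c\chi_mv_m/V$, and so $\chi_{A_n}u_{k,n}\le V/(cM)$. Split each weight into this part and its remainder, and bound the Euclidean norm of the remainders by their sum:
$$
\|u_k\|\le\frac V{c\sqrt M}+\sum_n(1-\chi_{A_n})u_{k,n}.
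$$
Here $\mathbb EV=\Gamma_k(1)\le1$. By (8), the last sum has conditional mean
$$
\begin{aligned}
\sum_m(1-\chi_m)v_m
&\le\widehat\Gamma_{k-1}(\|z\|>R)+(1-\rho)\widehat\Gamma_{k-1}(1)\\
&\le\widehat\Gamma_{k-1}(\|z\|>R)+(1-\rho)+|\widehat\Gamma_{k-1}(1)-\Gamma_{k-1}(1)| .
\end{aligned}
$$
These three terms have expectations at most $t_{k-1}(R)$, $\Pr(\|X_{k-1}\|>R)$ and $\Delta_{k-1}$. This proves (7).

*The limits.* Under (H2), $\Delta_0=0$ and $\lambda_0^2\le\max_m u_{0,m}\to0$. Suppose $\Delta_{k-1},\lambda_{k-1}\to0$. Letting $M\to\infty$ and then $R\to\infty$ in (7) gives $\lambda_k\to0$, and (6) gives $\Delta_k\to0$.

Under (H1), a stage that resamples or moves randomly has $\lambda_k\le\sqrt{C/M}$. At any other stage, $\widehat\Gamma_k(f)$ equals its conditional mean, so $\Delta_k\le\Delta_{k-1}$. Hence $\Delta_k\le2k\sqrt{C/M}$. ∎

### A.2 Evaluating the score at dependent points

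**Proposition A.3 (score consistency).** Assume (H1) or (H2), and $\Delta_k\to0$. Let $X,Y$ be random vectors that may depend on $M$ and on the proposals in any way. If $X$ is tight and $X-Y\to0$ in probability, then $\widehat S_k(X)$ is tight and $\widehat S_k(X)-S_k(Y)\to0$ in probability.

*Proof.* Let $N=\mathcal N(0,\sigma_k^{-2}I_d)$, so that $\phi_k(x,z)=\int e^{i\zeta\cdot(x-a_kz)}N(d\zeta)$. With $f_\zeta(z)=\ell_k(z)e^{-ia_k\zeta\cdot z}$,
$$
F(x):=(p_k(x),\nabla p_k(x))=\int(1,i\zeta)\,e^{i\zeta\cdot x}\,\Gamma_k(f_\zeta)\,N(d\zeta). \tag{9}
$$
The same formula gives $\widehat F=(\widehat p_k,\nabla\widehat p_k)$ from $\widehat\Gamma_k$. Put $L=\int(1+\|\zeta\|)^2N(d\zeta)$. Since $|f_\zeta|\le1$ and $\Gamma_k(1)\le1$, the map $F$ is bounded by $L$ and $L$-Lipschitz. Also,
$$
\mathbb E\sup_x\|\widehat F(x)-F(x)\|
\le\int(1+\|\zeta\|)\,\mathbb E|\widehat\Gamma_k(f_\zeta)-\Gamma_k(f_\zeta)|\,N(d\zeta)\le L\Delta_k .
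$$
Therefore $\widehat F(X)-F(Y)\to0$ in probability.

Fix $\epsilon>0$. Since $Y$ is tight, Proposition A.1 gives $\delta>0$ such that $\Pr(p_k(Y)\ge2\delta)\ge1-\epsilon$ for all $M$. For large $M$, with probability at least $1-2\epsilon$, both $\widehat F(X)$ and $F(Y)$ then lie in the compact set
$$
\{(t,y):t\ge\delta,\ \|(t,y)\|\le L+1\}.
$$
On this set, $(t,y)\mapsto P_k(y/t)$ is bounded and uniformly continuous. Both claims follow. ∎

### A.3 Carrying the error to the endpoint

If the two chains start together, then $e_0=0$. The recursive filter instead starts from independent standard Gaussian vectors $\eta^1,\dots,\eta^J$, with $J\ge2$. In each coordinate it sets
$$
X_0^j=(\eta^j-\bar\eta)/\widetilde T,\qquad \widetilde T=\max(T,\varepsilon),
$$
where $\bar\eta$ and $T$ are the sample mean and sample standard deviation, and $\varepsilon\ge0$. In that filter $\sigma_1=1$, so the exact terminal law is that of $Y_0^j=\eta^j+a_1Z^j$. Here $Z^j$ has the analysis distribution and is independent of $\eta^j$.

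**Proposition A.4 (initial error).** For this coupling,
$$
e_0\le\sqrt{d\kappa}+a_1\|Z^1\|_{L^2},\qquad
\kappa=\frac1J+\frac{J-1}J\,\mathbb E\big[T^2(\widetilde T^{-1}-1)^2\big].
$$

*Proof.* In each coordinate, $X_0^j-\eta^j=(\eta^j-\bar\eta)(\widetilde T^{-1}-1)-\bar\eta$. The cross term vanishes when we square and average over $j$. Hence $\mathbb E\|X_0-\eta^I\|^2=d\kappa$, and Minkowski's inequality gives the bound. ∎

**Theorem A.5 (endpoint bound and consistency).**

(a) If each $\Psi_k$ is $\beta_k$-Lipschitz, then (5) holds.

(b) Under (H1), $q_k\to0$ whenever $X_{k-1}$ is tight.

(c) Assume (H1) or (H2). Suppose that $X_0$ and each $\xi_k$ are tight and that $X_0-Y_0\to0$ in probability. Then every $X_k$ is tight, and $X_k-Y_k\to0$ in probability. If every $P_k$ is bounded and $e_0\to0$, then $e_K\to0$.

Parts (a) and (b), with Proposition A.4, give Theorem C.4 of Zhang et al. (2026). Part (c) gives their Proposition C.4b and Corollary C.4a, since the bounded-Lipschitz distance between the endpoint laws is at most $\mathbb E\min(2,\|X_K-Y_K\|)$ and their $W_2$ distance is at most $e_K$.

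*Proof.* (a) Subtracting the two lines of (4) gives
$$
X_k-Y_k=\Psi_k(X_{k-1})-\Psi_k(Y_{k-1})+\alpha_k\big[\widehat S_k(X_{k-1})-S_k(X_{k-1})\big].
$$
Thus $e_k\le\beta_ke_{k-1}+\alpha_kq_k$. Iterate, and combine $W_2(\mathcal L(X_K),\mathcal L(Y_K))\le e_K$ with the triangle inequality. This step uses no property of the estimator.

(b) Propositions A.2 and A.3, with $X=Y=X_{k-1}$, show that the score error tends to zero in probability. Both conditional means in (3) have norm at most $B$, so this error is at most $2a_kB/\sigma_k^2$. Bounded convergence gives $q_k\to0$.

(c) Suppose that $X_0,\dots,X_{k-1}$ are tight and that $X_{k-1}-Y_{k-1}\to0$ in probability. Proposition A.2 gives $\Delta_k\to0$, so Proposition A.3 applies to $(X_{k-1},Y_{k-1})$. It shows that $\widehat S_k(X_{k-1})$ is tight, and hence so is $X_k$ by (4). It also shows that the bracket in
$$
X_k-Y_k=\gamma_k(X_{k-1}-Y_{k-1})+\alpha_k\big[\widehat S_k(X_{k-1})-S_k(Y_{k-1})\big]
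$$
tends to zero in probability. This completes the induction.

If $P_k$ is bounded, the bracket is bounded and therefore tends to zero in $L^2$. Then $e_k\le|\gamma_k|e_{k-1}+o(1)$, and $e_0\to0$ implies $e_K\to0$. ∎
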